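# Tagged Cliques: a Sharp Threshold for UniGCN on Random Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks in the UniGNN framework of Huang and Yang are bounded by the 1-GWL test, and they attain this bound when their aggregation and readout functions are injective. The convolutional instances, UniGCN and UniGCNII, do not meet this condition. They propagate features along one $n\times n$ matrix, in which each hyperedge is weighted according to its average degree. We determine how much this matrix retains of a random $r$-uniform hypergraph with fixed $r\ge3$ and expected degree $\Theta(n^\delta)$, where $0<\delta<r-1$. There is a threshold at

$$\delta_3=\frac45,\qquad \delta_r=\frac{2(r-1)(r-2)}{r^2-r-4}\quad(r\ge4).$$

Below it, with high probability, the exact matrix determines the hypergraph, and a sufficiently wide two-layer UniGCN identifies it up to isomorphism. The ordinary weighted clique expansion is known to fail much earlier, at $(r-1)/(r+1)$. Above the threshold, with high probability, no UniGCN or UniGCNII of any depth or width identifies the hypergraph, although three iterations of 1-GWL do. For $r\ge4$, not even a constant fraction of the hyperedges can then be recovered. With $O(\log n)$ bits per entry and $r\ge4$, the threshold becomes $1$, which no $n\times n$ matrix of that precision can exceed.

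## 1 Introduction

Hypergraphs describe relations among any number of entities, and neural networks on them are meant to use information that pairwise relations omit. The standard pairwise summary is the clique expansion, which replaces every hyperedge by a complete graph.

UniGNN [Huang and Yang, 2021] avoids this reduction by sending messages from vertices to hyperedges and back. Its authors prove that the 1-dimensional Generalized Weisfeiler-Leman test (1-GWL) bounds the framework, and that injective aggregation reaches the bound. Later work has built hierarchies of stronger tests and architectures [Zhang et al., 2025; Jiang et al., 2026].

These results do not say how close the concrete models come to 1-GWL. UniGCN and its deep version UniGCNII are the interesting cases. Tang et al. [2025] write linearized UniGCNII as propagation on a clique expansion with suitable weights, which suggests a pairwise model. Bu et al. [2026] count it as higher-order, meaning that it can separate some hypergraphs with equal pair counts. The two views are compatible because of one design choice of Huang and Yang: the message of a hyperedge is divided by the square root of its *average degree*. The weight placed on a pair of vertices therefore depends on the rest of the hyperedge. This leads to the following question:

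*How far can UniGCN be improved by making it deeper, wider or better trained?*

**Contributions.** We study random $r$-uniform hypergraphs with fixed $r\ge3$ and expected degree $\Theta(n^\delta)$, and we split the question into three.

**Q 1.** Up to what density can UniGCN match 1-GWL?

**Q 2.** How much is lost beyond that density?

**Q 3.** Could another $n\times n$ propagation matrix do better at finite precision?

Our answers are asymptotic in $n$.

**A 1.** For $\delta<\delta_r$, with high probability, the exact UniGCN matrix determines every hyperedge, and two sufficiently wide layers identify the hypergraph from constant features. For $r\ge4$ we have $\delta_r\ge3/2$, so this includes hypergraphs with far more hyperedges than the matrix has entries.

**A 2.** For $\delta>\delta_r$, with high probability, 1-GWL identifies the hypergraph and no UniGCN or UniGCNII does. For $r\ge4$, any guess of the right size made from the network's output contains a vanishing fraction of the hyperedges, even if the vertices carry unique identifiers.

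**A 3.** For $r\ge4$, no matrix has a better threshold. With $O(\log n)$ bits per entry, the UniGCN matrix determines the hypergraph with high probability for all $\delta<1$. Every encoding with $n^{2+o(1)}$ bits fails for $\delta>1$.

These statements concern the information available to a network. We make no claim about what training finds.

## 2 Preliminaries

### 2.1 Notations

Fix $r\ge3$ and put $R=\binom r2$. All hypergraphs are $r$-uniform on $V=\{1,\dots,n\}$ and have no repeated hyperedges. We identify a hypergraph $H$ with its set of hyperedges.

Let $E_i$ be the set of hyperedges containing $i$. Adding a self-loop gives $\tilde E_i=E_i\cup\{\{i\}\}$, and the *degree* of $i$ is $d_i=|\tilde E_i|$. For $i\ne j$, the *codegree* $c_{ij}$ is the number of hyperedges containing both vertices. The codegrees form the *weighted clique expansion*.

In the *random hypergraph*, every $r$-set is a hyperedge independently with probability $p=n^{\delta-r+1}$, where $\delta\in(0,r-1)$ is fixed. We write

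$$D=p\binom{n-1}{r-1}=\Theta(n^\delta),\qquad m=p\binom nr=\Theta(n^{1+\delta}).$$

An event holds *with high probability* (whp) if its probability tends to $1$. In probabilistic statements, $H$ is the random hypergraph and $H'$ ranges over all $r$-uniform hypergraphs on $V$.

### 2.2 Hypergraph Neural Networks

**UniGNN models.** We use the models of Huang and Yang [2021] with the first stage from their experiments, $h_e=\frac1{|e|}\sum_{j\in e}x_j$. A UniGCN layer computes

$$\tilde x_i=\frac1{\sqrt{d_i}}\sum_{e\in\tilde E_i}\frac1{\sqrt{d_e}}Wh_e,\qquad d_e=\frac1{|e|}\sum_{j\in e}d_j. \tag{1}$$

UniGCNII uses the same aggregation and mixes in the initial features. UniGIN, and UniSAGE with the sum aggregator, combine $x_i$ with $\sum_{e\in E_i}h_e$. UniGAT averages $Wh_e$ over $e\in\tilde E_i$ with weights proportional to $\exp\sigma(a^T[Wx_i;Wh_e])$, where $\sigma$ is the leaky ReLU.

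Any vertex-wise map, such as a bias, activation or normalization, may follow a layer. Arithmetic is exact except in Section 5.1.

**The 1-GWL test.** This test [Böker, 2019; Huang and Yang, 2021] starts from $l_i^0=0$ and forms the multisets

$$l_e^t=\{\!\{l_j^t\}\!\}_{j\in e},\qquad l_i^{t+1}=\{\!\{(l_i^t,l_e^t)\}\!\}_{e\in E_i}. \tag{2}$$

It distinguishes two hypergraphs if their multisets of vertex labels differ at some iteration. A test, or a network with constant input features and a permutation-invariant READOUT, *identifies* $H$ if it distinguishes $H$ from every $H'$ not isomorphic to $H$.

### 2.3 Recovery from Clique Expansions

The closest earlier work is by Bresler, Guo and Polyanskiy [2024] and Bresler, Guo, Polyanskiy and Yao [2025]. The latter paper proves that recovery from the weighted clique expansion has threshold $(r-1)/(r+1)$. Below it, exact recovery succeeds whp. Above it, even partial recovery fails. Noisy and non-uniform variants are studied by Gong et al. [2025] and by Morgan and Guo [2026].

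From Bresler et al. we take the random model, the comparison of true with false cliques, and the strategy of reducing exact recovery to bounded configurations connected through pairs. Their theorems do not cover the weights in (1), which are irrational and depend on the degrees of the unknown hypergraph. Our converse is also proved differently. They bound the overlap of two posterior samples, whereas we apply entropy subadditivity within a list of candidates.

## 3 The Tagged Expansion

Define the *tag* of an $r$-set $e$, whether or not it is a hyperedge, as $s(e)=\sum_{i\in e}d_i$. Equation (1) then reads $\tilde x_i=\sum_jP_{ij}Wx_j$, where the *UniGCN matrix* $P=P(H)$ is

$$P_{ij}=\frac{\mathbf 1[i=j]}{d_i}+\frac1{\sqrt{rd_i}}\sum_{e\in H:\ i,j\in e}\frac1{\sqrt{s(e)}}. \tag{3}$$

Each hyperedge through $i$ contributes equally to the diagonal entry and to $r-1$ other entries of row $i$. The matrix therefore reveals the degrees:

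$$\frac1{d_i}=P_{ii}-\frac1{r-1}\sum_{j\ne i}P_{ij}. \tag{4}$$

For $i\ne j$, let $c_{ij}(s)$ count the hyperedges with tag $s$ that contain $i$ and $j$. The *tagged expansion* $T(H)$ consists of the degree vector and all these counts. It is a clique expansion in which the edges of each clique carry the tag of their hyperedge.

**Proposition 1.** *Fix the input features.*

1. *The outputs of UniGIN and of UniSAGE with the sum aggregator depend on $H$ only through the codegrees.*
2. *The outputs of UniGCN and UniGCNII depend on $H$ only through $P(H)$, which is a function of $T(H)$. They remain functions of $T(H)$ if $d_i^{-1/2}$ and $d_e^{-1/2}$ are replaced, in each layer, by arbitrary functions of $d_i$ and $d_e$.*

*With one-hot features, a single layer can reveal the codegrees in the first case and $P(H)$ in the second.*

For example, $\{123,145,246,356,178\}$ and $\{124,135,236,456,178\}$ have the same codegrees. The hyperedge through the pair $23$ has tag $10$ in the first and tag $9$ in the second. Accordingly, $P_{23}$ is $1/\sqrt{90}$ in the first and $1/9$ in the second.

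In a dense hypergraph, each entry of $P$ adds up many tags. They can still be separated.

**Proposition 2.** *If $\delta<2$, then whp every $H'$ with $P(H')=P(H)$ satisfies $T(H')=T(H)$.*

All proofs are given in Appendix A.

## 4 How Powerful is UniGCN?

### 4.1 The Power of 1-GWL

The benchmark test succeeds throughout our range of densities. Canonical labelings of random graphs and hypergraphs are well studied [Babai et al., 1980; Chakraborti et al., 2020]. We need a labeling that UniGCN itself computes.

**Proposition 3.** *For every $\delta\in(0,r-1)$, the row sums $y_i=\sum_jP_{ij}$ are pairwise distinct whp. Three iterations of 1-GWL identify every hypergraph whose row sums are distinct.*

### 4.2 Below the Threshold

Recall that $\delta_3=4/5$ and $\delta_r=2(r-1)(r-2)/(r^2-r-4)$ for $r\ge4$.

**Theorem 1.** *Let $0<\delta<\delta_r$.*

1. *Whp, $H$ is the only hypergraph with UniGCN matrix $P(H)$.*
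2. *For each $n$ there is a two-layer UniGCN, with constant input features, biases, ReLU activations and an injective READOUT, that identifies $H$ whp. Its width depends on $n$ and $r$.*

Here is the intuition for the value of $\delta_r$. Put

$$\lambda=1-\frac\delta2,\qquad \lambda_+=\max(\lambda,0),\qquad \kappa=r-1-\delta-R\lambda_+. \tag{5}$$

Call an $r$-set $f$ a *candidate* if $c_{ij}(s(f))\ge1$ for every pair $\{i,j\}\subset f$. The candidates are determined by $T(H)$ and include all hyperedges.

Tags spread over about $n^{\delta/2}$ values, and a pair lies in about $n^{\delta-1}$ hyperedges on average. For $\delta<2$, a given tag should thus appear on a given pair with probability about $n^{-\lambda}$. The ratio of false candidates to hyperedges should then be $n^{-R\lambda}/p=n^\kappa$. For $r\ge4$, the exponent $\kappa$ changes sign at $\delta_r$. For $r=3$ it is always negative, and the threshold comes from a configuration on six vertices.

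### 4.3 Above the Threshold

**Theorem 2.** *Let $\delta_r<\delta<r-1$.*

1. *Whp, there is an $H'$ with $T(H')=T(H)$ that 1-GWL distinguishes from $H$.*

*If $r\ge4$, then $\kappa>0$, and the following also hold for every fixed $\varepsilon\in(0,\kappa)$.*

2. *Whp, $H$ belongs to a family of at least $n^{(\kappa-\varepsilon)m}$ hypergraphs that have the same tagged expansion and are pairwise distinguished by 1-GWL.*
3. *Every list $\mathcal L$ of at most $n^{\kappa-\varepsilon}m$ many $r$-sets that is computed from $T(H)$ satisfies $\mathbb E|\mathcal L\cap H|=o(m)$.*

By Proposition 1, these limits apply to UniGCN and UniGCNII with any depth, width and weights. They hold for any input features chosen independently of $H$, including unique identifiers. They also survive replacing the inverse square roots by learned functions of $d_i$ and $d_e$.

The exponent in part 3 is optimal, and the restriction to $r\ge4$ is necessary.

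**Proposition 4.** *From $P(H)$ one can compute a list that whp contains every hyperedge and has size*

1. *at most $n^{\kappa+\varepsilon}m$, for any fixed $\varepsilon>0$, if $r\ge4$ and $\delta>\delta_r$;*
2. *at most $(1+o(1))m$, if $r=3$ and $0<\delta<2$.*

## 5 Comparison with Other Models

### 5.1 Matrices of Finite Precision

Theorem 1 uses exact entries. Up to $\delta=1$, logarithmic precision is enough.

**Corollary 1.**

1. *If $\delta<\min(1,\delta_r)$, there is a constant $C_0$ such that whp, for every $H'\ne H$, some entry of $P(H')-P(H)$ exceeds $n^{-C_0}$ in absolute value.*
2. *If $\delta>1$ and $Z$ is any encoding of $H$ in $n^{2+o(1)}$ bits, then every list $\mathcal L$ of $O(m)$ many $r$-sets computed from $Z$ satisfies $\mathbb E|\mathcal L\cap H|=o(m)$.*

For $r\ge4$, the normalization of Huang and Yang therefore has the best threshold of any $n\times n$ matrix with $O(\log n)$-bit entries.

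### 5.2 Other UniGNN Variants

Attention depends nonlinearly on the features of a whole hyperedge, and it escapes Theorem 2.

**Proposition 5.** *For each $n$, there is a UniGAT layer that, with one-hot features and exact arithmetic, gives different outputs on any two different hypergraphs.*

Table 1 collects the results. Although GIN is maximally expressive among message-passing networks on graphs, UniGIN retains less of a random hypergraph than the liftings of GCN and GAT.

| Model | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r\to\infty$ |
|---|---|---|---|---|---|
| UniGIN, UniSAGE (sum) | 1/2 | 3/5 | 2/3 | 5/7 | 1 |
| UniGCN matrix, $O(\log n)$ bits per entry | 4/5 | 1 | 1 | 1 | 1 |
| UniGCN, UniGCNII, exact | 4/5 | 3/2 | 3/2 | 20/13 | 2 |
| UniGAT, exact | no limit | no limit | no limit | no limit | no limit |

*Table 1: Thresholds in $\delta$ for exact recovery of $H$ with one-hot features. The first row follows from Proposition 1 and Bresler et al. [2025].*

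## 6 Conclusion

The average-degree normalization of UniGCN tags the cliques of the clique expansion. On random uniform hypergraphs, these tags let two exact layers match 1-GWL below the exponent $\delta_r$. Above it, no depth or width closes the gap. We leave open the critical case $\delta=\delta_r$, non-uniform hypergraphs, and the precision needed when $1\le\delta<\delta_r$.

## A Proofs

Constants may depend on $r$ and $\delta$, and $n$ is large. An event holds *with overwhelming probability* (wop) if it fails with probability $n^{-\omega(1)}$. We use the bound $\binom Mk\le(3M/k)^k$, and the theorem that square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [Besicovitch, 1940].

### A.1 Auxiliary Lemmas

Put

$$\ell=(\log n)^{2/3},\qquad N=n^{\lambda_+}\log^2n,\qquad \Gamma=n^{\max(\delta-1,0)}\log^2n.$$

The degree vector $d$ of a hypergraph is *typical* if $|d_i-D|\le\ell\sqrt D$ for all $i$ and no value occurs more than $N$ times. In that case $|H|=(1+o(1))m$, and the tag of every $r$-set lies in

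$$J=\mathbb Z\cap\big[rD-r\ell\sqrt D,\ rD+r\ell\sqrt D\big].$$

Suppose that $kb^2<kb'^2$ both lie in $J$, with $k,b,b'$ positive integers. Then $2r\ell\sqrt D\ge2kb(b'-b)\ge2\sqrt{kD}\,(b'-b)$, so

$$\sqrt k\,(b'-b)\le r\ell. \tag{6}$$

In particular, at most $r\ell+1$ elements of $J$ have any given squarefree part.

**Lemma 1.** *Wop, $d$ is typical and all codegrees are at most $\Gamma$.*

*Proof.* The bounds on $|d_i-D|$ and on the codegrees follow from Chernoff's inequality.

Fix $k=\lceil N\rceil=o(n)$ vertices. Condition on all $r$-sets except those containing exactly one of them. The $k$ degrees become independent shifted binomials of variance $\Theta(D)$, so each takes any given value with probability $O(D^{-1/2})$. The probability that some $k$ vertices share a degree is therefore at most

$$n^r\binom nk\,O(D^{-1/2})^k\le n^r\,O(\log^{-2}n)^k=n^{-\omega(1)}.\qquad\square$$

Write $\Pr_d$ for probability conditioned on a typical degree vector $d$. Under $\Pr_d$, all tags are fixed and $H$ is uniform among the hypergraphs with these degrees. All estimates below are uniform in $d$. The next proof uses the row-column switching of Dudek et al. [2017].

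**Lemma 2.** *There is a constant $C$ such that $\Pr_d(F\subseteq H)\le(Cp)^{|F|}$ for every family $F$ of at most $m/2$ many $r$-sets.*

*Proof.* It suffices to show that $\Pr_d(e\in H\mid F\subseteq H)=O(p)$ when $|F|\le m/2$, $e\notin F$, and the condition has positive probability. Among the hypergraphs with degrees $d$ that contain $F$, let $\mathcal X_1$ be those containing $e$ and $\mathcal X_0$ the others.

Given $H\in\mathcal X_1$, form an $r\times r$ array. Its first row is a fixed ordering of $e$, and each other row is an ordered hyperedge of $H\setminus F$. Call the array *valid* if its entries are distinct and no column is a hyperedge. Replacing the rows of a valid array by its columns gives a member of $\mathcal X_0$.

There are $\Theta(m^{r-1})$ arrays. In a uniformly random one, the last $r-1$ rows are independent, and each of their entries equals a given vertex with probability $O(D/m)=O(1/n)$. Two entries thus coincide with probability $O(1/n)$. A given column is a hyperedge with probability $O(D/n^{r-1})=O(p)=o(1)$. Hence $\Omega(m^{r-1})$ arrays are valid.

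Each member of $\mathcal X_0$ arises from $O(D^r)$ arrays, because the columns must be ordered hyperedges with prescribed first entries. Double counting gives $|\mathcal X_1|\le O(D^r/m^{r-1})|\mathcal X_0|=O(p)|\mathcal X_0|$. $\square$

Once $r-1$ vertices of an $r$-set and its tag are known, the degree of the last vertex is determined. So at most $n^{r-t-1}N$ many $r$-sets have a given tag and contain $t\le r-1$ given vertices. For $\delta<2$,

$$n^{r-t-1}N\cdot Cp=n^{2-\lambda-t+o(1)}. \tag{7}$$

Since $\binom t2-1=(t-2)(t+1)/2$, we also have

$$2-x-t\le-x\binom t2\qquad\text{for }2\le t\le r-1,\quad 0\le x\le\frac2r. \tag{8}$$

For $t=2$, this is an equality for every $x$.

Finally, put $\lambda^*=(r-3)/(R-2)$, which lies in $[0,2/r]$. For $\delta<2$ we have $\kappa=(R-2)(\lambda^*-\lambda)$. For $r\ge4$ we have $\delta_r=2-2\lambda^*$.

### A.2 Proof for Proposition 1

The first part follows from

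$$\sum_{e\in E_i}h_e=\frac1r\Big(|E_i|x_i+\sum_{j\ne i}c_{ij}x_j\Big),\qquad |E_i|=\frac1{r-1}\sum_{j\ne i}c_{ij}.$$

The same identities hold for the hyperedges of a single tag $s$, with $c_{ij}(s)$ in place of $c_{ij}$. All these hyperedges have $d_e=s/r$. Together with (3), this gives the second part by induction on the layers.

With one-hot features and $W=I$, the $j$-th coordinate of the aggregate at $i$ is $c_{ij}/r$ in the first case (for $j\ne i$) and $P_{ij}$ in the second. The residual term of UniGCNII is known and can be subtracted. $\square$

### A.3 Proof for Proposition 2

Assume the conclusion of Lemma 1, and let $P(H')=P(H)$. By (4), the two hypergraphs have the same degrees and hence the same tag function. Fix $i\ne j$ and put $\gamma(s)=c_{ij}(s)-c'_{ij}(s)$, where the prime refers to $H'$. Then

$$\sum_{s\in J}\frac{\gamma(s)}{\sqrt s}=0.$$

The elements of $J$ are within a factor $1+o(1)$ of each other. Hence $c'_{ij}\le2c_{ij}$, and $|\gamma(s)|\le2\Gamma$ for all $s$.

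Suppose that $\gamma\ne0$. Write the least $s$ with $\gamma(s)\ne0$ as $kb^2$, with $k$ squarefree. Put $q=\lfloor r\ell\rfloor$ and extend $\gamma$ by zero outside $J$. Besicovitch's theorem and (6) give

$$\sum_{t=0}^q\frac{\gamma(k(b+t)^2)}{b+t}=0.$$

At least two terms are nonzero. So (6) gives $\sqrt k\le r\ell$, and therefore $b\ge\sqrt D/(r\ell)=n^{\delta/2-o(1)}$.

Now multiply the equation by $b(b+1)\cdots(b+q)$ and reduce modulo $b$. This shows that $b$ divides the nonzero integer $\gamma(kb^2)\,q!$. Since $q!=\exp(O(\ell\log\ell))=n^{o(1)}$, we obtain $b\le n^{\max(\delta-1,0)+o(1)}$. This is a contradiction, because $\max(\delta-1,0)<\delta/2$. $\square$

### A.4 Proof for Proposition 3

By (3),

$$y_i=\frac1{d_i}+\sqrt{\frac r{d_i}}\sum_{e\in E_i}\frac1{\sqrt{s(e)}}.$$

**Identification.** The label $l_i^1$ determines $d_i$, so $l_i^2$ determines $y_i$. If the row sums are distinct, then so are the labels $l_i^2$. The label $l_i^3$ determines $l_i^2$ and lists the hyperedges through $i$ in terms of these labels. If $H'$ has the same multiset of third labels, matching the vertices by label is therefore an isomorphism.

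**Many tags occur.** Put $\zeta=\frac12\min(\delta/2,1)$, so that $n^{r-2}N\cdot Cp=n^{\delta-2\zeta+o(1)}$. By Lemma 2, a given vertex lies in $k=\lceil n^{\delta-\zeta}\rceil$ hyperedges of a given tag with $\Pr_d$-probability at most $(n^{-\zeta+o(1)})^k$. Wop, this happens for no vertex and no tag.

Fix $u\ne v$. Let $\mathcal S$ consist of the $(r-1)$-sets $S\subseteq V\setminus\{u,v\}$ for which exactly one of $S\cup\{u\}$ and $S\cup\{v\}$ is a hyperedge. Call the corresponding vertex the *owner* of $S$, and put $t(S)=\sum_{i\in S}d_i$.

The number of hyperedges through $u$ that do not arise from $\mathcal S$ is a sum of two binomials, with means $O(D/n)$ and at most $pD$. Wop it is at most $D/2$. Hence wop $H$ is *good*, meaning that $d$ is typical and $t$ takes at least $n^{\zeta/2}$ values on $\mathcal S$.

**The row sums differ.** Condition on $\mathcal S$ and on everything except the owners. The owners are then independent and uniform, and all $t(S)$ are fixed. The number $k$ of sets owned by $u$ determines $d$, and so determines whether $H$ is good. Fix a value of $k$ for which it is. For assignments of owners with this value,

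$$y_u-y_v=\text{const}+\sqrt r\sum_{S\text{ owned by }u}\beta(S),$$

where

$$\beta(S)=\frac1{\sqrt{d_u(t(S)+d_u)}}+\frac1{\sqrt{d_v(t(S)+d_v)}}.$$

Associate with $S$ the squarefree parts of these two radicands. By (6), each squarefree number is associated with at most $2(r\ell+1)$ values of $t$. We can therefore greedily select $L=\Omega(n^{\zeta/2}/\ell)$ sets, no two of which have an associated number in common. Their values $\beta(S)$ are linearly independent over $\mathbb Q$.

Given the other owners, at most one assignment of the selected owners makes the displayed expression for $y_u-y_v$ vanish. So the probability that $u$ owns $k$ sets and $y_u=y_v$ is at most $2^{-L}$. A union bound over $k$, $u$ and $v$ finishes the proof. $\square$

### A.5 Proof for Theorem 1

Here $\delta<2$ and $\eta:=\lambda-\lambda^*>0$. Fix a typical $d$ and work under $\Pr_d$.

A *trade* is a pair $(A,B)$ of disjoint nonempty families of $r$-sets, all with the same tag, such that every pair of vertices lies in equally many members of $A$ and of $B$. Call two members of $A\cup B$ adjacent if they share at least two vertices. Each connected component of a trade is again a trade.

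Suppose that $H'\ne H$ and $T(H')=T(H)$. Restricting $H\setminus H'$ and $H'\setminus H$ to a suitable tag gives a trade. By Proposition 2, part 1 follows once we show that whp there is no connected trade with $A\subseteq H$.

**Step 1: large trades.** Fix a tag $s$ and a vertex set $U$ of bounded size. An *extension* of $U$ is a tuple $(f;g_1,\dots,g_k)$ of $r$-sets with tag $s$, where $k\le R$, satisfying three conditions:

- The number $j=|f\cap U|$ lies between $2$ and $r-1$.
- The $g_i$ are distinct. Each contains a pair of $f$ that is not inside $U$, and together they cover all such pairs.
- Either $k=1$ and $g_1=f$, or all $g_i$ differ from $f$.

Give the extension weight $(Cp)^k$. We claim that the total weight of all extensions of $U$ is at most $n^{-\eta+o(1)}$.

By (7), those with $g_1=f$ and a given $j$ contribute at most $n^{2-\lambda-j+o(1)}\le n^{-\eta+o(1)}$.

For the others, put $t_i=|g_i\cap f|\in[2,r-1]$. The covering condition gives $\sum_i\binom{t_i}2\ge R-\binom j2$. Also $k\ge2$, because an $r$-set covering all pairs of $f$ at a vertex of $f\setminus U$ equals $f$. There are boundedly many choices of $j$, $k$ and the $t_i$. Choosing $f$ and then the $g_i$, each choice contributes at most $n^{\Phi(\lambda)+o(1)}$, where

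$$\Phi(x)=r-j-1+x+\sum_{i=1}^k(2-x-t_i).$$

By (8),

$$\Phi(\lambda^*)\le r-j-1-\lambda^*\Big(R-\binom j2-1\Big).$$

The right side is convex in $j$. It equals $0$ at $j=2$ and $-\lambda^*(r-2)$ at $j=r-1$, so it is nonpositive. The slope of $\Phi$ is $1-k\le-1$. Hence $\Phi(\lambda)\le-\eta$, which proves the claim.

Now take a connected trade with $A\subseteq H$, and start with $U$ equal to a member of $A$. While some member lies partly outside $U$, connectivity provides a member $f\not\subseteq U$ with $|f\cap U|\ge2$. If $f\in A$, use the extension $(f;f)$. If $f\in B$, cover its pairs that are not inside $U$ by members $g_i$ of $A$. Then add the vertices of the extension to $U$.

All sets $g_i$ used in this process are hyperedges. They are distinct, since each lies inside the new $U$ but not inside the old one. By Lemma 2 and the claim, the probability that any such process lasts $L=\lceil(r+1)/\eta\rceil$ steps is at most $n^{r-\eta L+o(1)}=o(1)$. So whp every connected trade with $A\subseteq H$ has at most $r+Lr(R+1)$ vertices.

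**Step 2: small trades.** Finitely many isomorphism types remain. Fix one, with $v$ vertices and $|A|=|B|=a$. Let $\rho$ be the dimension of the affine span of the incidence vectors $\mathbf 1_e$, $e\in A\cup B$.

Equality of the tags imposes $\rho$ independent linear equations on the degrees of the $v$ vertices. Thus $\rho$ of these degrees are determined by the others, and there are at most $n^{v-\rho}N^\rho$ placements. By Lemma 2, the type occurs with probability at most $n^{\Psi+o(1)}$, where

$$\Psi=v-\frac{\rho\delta}2-a(r-1-\delta).$$

We show that $\Psi<0$. For every vertex $x$, the equality of pair counts implies

$$\sum_{e\in A:\ x\in e}\mathbf 1_e=\sum_{f\in B:\ x\in f}\mathbf 1_f. \tag{9}$$

Since $A\cap B=\emptyset$, every vertex of the trade lies in at least two members of $A$. Hence $v\le ra/2$.

*Case $r\ge5$.* We have $\Psi\le a(\delta+1-r/2)<0$, because $\delta_5=3/2$ and $\delta_r<2$ for all $r$.

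*Case $r=3$.* Order the triples so that each after the first shares a pair with an earlier one. Each then adds at most one new vertex, and it raises the affine dimension when it does. So $\rho\ge v-3$.

Delete a vertex $x$ from the triples containing it, separately in $A$ and in $B$. By (9), this gives two different graphs with the same degrees. A graph on at most three labeled vertices is determined by its degrees, so $v\ge5$ and therefore $a\ge4$. It follows that

$$\Psi\le\frac{3\delta}2+\lambda(v-2a)\le\frac{3\delta}2-\frac{\lambda a}2\le\frac{5\delta}2-2<0.$$

*Case $r=4$.* Since $\rho\le2a-1$, the exponent $\Psi$ is strictly increasing in $\delta$. It suffices to prove $\Psi\le0$ at $\delta=3/2$, that is,

$$4v\le6a+3\rho. \tag{10}$$

An affine space of dimension $\rho$ contains at most $2^\rho$ zero-one vectors, so $\rho\ge\lceil\log_2(2a)\rceil$. For $a\le6$ this is at least $2a/3$, and (10) follows from $v\le2a$.

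Let $a\ge7$. Form a multigraph with node set $A$ in which each vertex lying in exactly two members of $A$ gives an edge between those members. Suppose it has $w$ edges and $c$ components. Counting incidences gives $3v\le4a+w$.

Any linear dependence $\sum_{e\in A}z_e\mathbf 1_e=0$ satisfies $z_e=-z_{e'}$ along each edge. The dependences therefore form a space of dimension at most $c$, and $\rho\ge a-c-1$. So (10) follows from

$$11a-9c-4w\ge9. \tag{11}$$

If $c=1$, then $w\le2a$ shows that the left side is at least $3a-9\ge12$.

If $c>1$, consider a component with $k$ nodes and $w'$ edges. We have $w'\le2k-1$. Otherwise the union $U$ of its members would meet no other member of $A$. Every member of $B$ would then lie inside $U$ or be disjoint from it, and the trade would be disconnected.

When $k=2$, we even have $w'\le2$. Indeed, if $x$ lies in exactly two members $e,e'$ of $A$ and $|e\cap e'|=3$, then (9) forces $e,e'\in B$.

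The component contributes $11k-9-4w'$ to (11). This is $2$ for $k=1$, at least $5$ for $k=2$, and at least $3k-5$ for $k\ge3$. In every case it is at least $4k/3$. The total is at least $4a/3>9$, which completes the proof of part 1.

**Step 3: the network.** Let $\theta_1<\dots<\theta_M$ be all row sums that occur for hypergraphs on $V$. They are positive. Put $\theta_0=0$.

From the input $x_i=1$, the first layer computes $(\mathrm{ReLU}(y_i-\theta_{k-1}))_{k=1}^M$. The $M$ possible vectors form a triangular matrix with nonzero diagonal, so the second weight matrix can send them to the unit vectors. The second layer then outputs the nonnegative vectors $z_i$ given by

$$z_{i,k}=\sum_{j:\ y_j=\theta_k}P_{ij}.$$

The coordinates of $z_i$ sum to $y_i$. Suppose that $H$ and $H'$ have the same READOUT. Relabel $H'$ so that $z'_i=z_i$ for all $i$. Then $y'_i=y_i$ for all $i$. These numbers are distinct whp by Proposition 3, so $P(H')=P(H)$. Part 1 gives $H'=H$. $\square$

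### A.6 Proof for Theorem 2

Let $\mathcal C$ be the set of candidates. Write $\operatorname{Ent}$ for Shannon entropy with natural logarithms.

**Lemma 3.** *Suppose that $\delta<2$, and that $r=3$ or $\lambda\le2/r$. Then $\mathbb E|\mathcal C\setminus H|\le n^{\kappa+o(1)}m$.*

*Proof.* Atypical degree vectors contribute $n^{-\omega(1)}$, so fix a typical $d$. If $f\in\mathcal C\setminus H$, its pairs are covered by at most $R$ distinct hyperedges with tag $s(f)$. These meet $f$ in $t_i\in[2,r-1]$ vertices, where $\sum_i\binom{t_i}2\ge R$. For $r=3$, every $t_i$ equals $2$. By Lemma 2, (7) and (8), such a cover exists with probability at most $n^{-R\lambda+o(1)}$. Multiply by the number $m/p$ of $r$-sets. $\square$

**Lemma 4.** *Let $Z$ be a function of $H$, and let $\mathcal K$ be a family of $r$-sets that is determined by $Z$ and always contains $H$. Suppose that, for a constant $\xi>0$,*

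$$\operatorname{Ent}(H\mid Z)\ge(\xi-o(1))\,m\log n,\qquad \mathbb E|\mathcal K|\le n^{\xi+o(1)}m.$$

*Then, for fixed $\varepsilon>0$, every list $\mathcal L$ determined by $Z$ with $|\mathcal L|\le n^{\xi-\varepsilon}m$ satisfies $\mathbb E|\mathcal L\cap H|=o(m)$.*

*Proof.* Put $b=\mathbb E|\mathcal L\cap H|$ and $\mu_f=\Pr(f\in H\mid Z)$, which vanishes outside $\mathcal K$. For every $\theta>0$, a Bernoulli variable of mean $\mu$ has entropy at most

$$\mu\log(1/\mu)+\mu\le\mu\log(1/\theta)+\theta.$$

Apply this to $\mu_f$, with $\theta=n^{-\xi+\varepsilon}$ on $\mathcal L$ and $\theta=m/\mathbb E|\mathcal K|$ on $\mathcal K\setminus\mathcal L$. Subadditivity gives

$$\operatorname{Ent}(H\mid Z)\le b(\xi-\varepsilon)\log n+(m-b)(\xi+o(1))\log n+2m.$$

Comparison with the assumed lower bound yields $\varepsilon b=o(m)$. $\square$

**The case $r\ge4$.** If $\delta<2$, then $\lambda<\lambda^*$. If $\delta\ge2$, then $\kappa=r-1-\delta$. In both cases $\kappa>0$.

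We first count the tagged expansions with typical degrees. There are at most $n^{rn}=n^{o(m)}$ degree vectors. Given one, the counts $c_{ij}(s)$ distribute $K=R|H|=(1+o(1))Rm$ units among $M=\binom n2|J|$ positions. Here $M/K=n^{\lambda+o(1)}$, and there are at most $(3(1+M/K))^K$ distributions. The total number is therefore at most

$$n^{(R\lambda_++o(1))m}. \tag{12}$$

For part 2, take the hypergraphs with typical degrees and distinct row sums, and group them by tagged expansion. Whp $H$ is among them. Each has probability at most $p^{|H|}=n^{-(r-1-\delta+o(1))m}$. By (12), the groups with fewer than $n^{(\kappa-\varepsilon)m}$ members have total probability at most $n^{(-\varepsilon+o(1))m}$.

Two members of a group have the same vector of distinct row sums. An isomorphism between them must preserve row sums, so it must be the identity. Different members are thus non-isomorphic, and 1-GWL distinguishes them by Proposition 3. This proves parts 1 and 2.

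For part 3, Lemma 1 and (12) give $\operatorname{Ent}(T(H))\le(R\lambda_++o(1))m\log n$. Also $\operatorname{Ent}(H)\ge m\log(1/p)$. Hence

$$\operatorname{Ent}(H\mid T(H))\ge(\kappa-o(1))\,m\log n.$$

Moreover, $\mathbb E|\mathcal C|\le n^{\kappa+o(1)}m$. This follows from Lemma 3 if $\delta<2$, and from $\binom nr=n^\kappa m$ otherwise. Apply Lemma 4 with $\mathcal K=\mathcal C$ and $\xi=\kappa$.

**The case $r=3$.** Here $4/5<\delta<2$. We use the classical Pasch trade. A *site* is a tuple $(u_0,u_1,v_0,v_1,w_0,w_1)$ of distinct vertices. It is *active* if both of the following hold:

- $\{u_i,v_j,w_k\}\in H$ exactly when $i+j+k$ is even.
- $d_{u_0}=d_{u_1}$, $d_{v_0}=d_{v_1}$ and $d_{w_0}=d_{w_1}$.

At an active site, all eight triples have the same tag. Exchanging the four even triples for the four odd ones preserves degrees and pair counts, so it gives $H'\ne H$ with $T(H')=T(H)$. As above, 1-GWL distinguishes the two if the row sums are distinct. It remains to show that the number $X$ of active sites is positive whp.

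Fix a set $U$ of at most twelve vertices, and condition on all triples with at least two vertices in $U$. The degrees in $U$ become independent copies of a binomial with variance $(1+o(1))D$, plus shifts. Whatever the triples inside $U$ are, wop all shifts are $O(\Gamma)=o(\sqrt D)$.

By the local limit theorem, two of these degrees then agree with probability $(1+o(1))(4\pi D)^{-1/2}$, independently for disjoint pairs. Any system of equalities forming a forest with $q$ edges holds with probability $O(D^{-q/2})$. Consequently,

$$\mathbb EX=(1+o(1))\,n^6p^4(4\pi D)^{-3/2}=\Theta(n^{5\delta/2-2}),$$

and vertex-disjoint pairs of sites contribute $(1+o(1))(\mathbb EX)^2$ to $\mathbb EX^2$.

Consider two sites sharing $k\ge1$ vertices. Two even triples of a site span five vertices, and three span six. So for $k=1,\dots,6$, the sites share at most $t_k=0,0,1,1,2,4$ even triples. Their degree equalities form two matchings, whose union has at most $\lfloor k/2\rfloor$ cycles, counting double edges. The union thus contains a forest with $6-\lfloor k/2\rfloor$ edges. Relative to $(\mathbb EX)^2$, such pairs contribute

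$$O\big(n^{-k+t_k(2-\delta)+\lfloor k/2\rfloor\delta/2}\big).$$

The six exponents are $-1$, $\delta/2-2$, $-1-\delta/2$, $-2$, $-1-\delta$ and $2-5\delta/2$. All are negative, so Chebyshev's inequality gives $X>0$ whp. $\square$

### A.7 Proof for Proposition 4

If $\delta\ge2$, list all $\binom nr=n^\kappa m$ sets. If $\delta<2$, choose any hypergraph with the given matrix and list its candidates. By Proposition 2, this list is $\mathcal C$ whp. Both size bounds follow from Lemma 3, Markov's inequality and the concentration of $|H|$. For $r=3$ we use $\kappa=-\lambda<0$. $\square$

### A.8 Proof for Corollary 1

**Part 1.** Since $\delta<1$, a union bound gives a constant $K$ such that whp all codegrees are at most $K$. Assume this, and assume that $d$ is typical. Suppose that all entries of $P(H')-P(H)$ are at most $n^{-C_0}$ in absolute value, where $C_0$ is large.

By (4), $|1/d_i-1/d'_i|\le n^{1-C_0}$. Degrees are integers at most $n^r$, so $d'=d$. All tags of both hypergraphs thus lie in $J$, and (3) gives $c'_{ij}\le2K+1$.

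For $i\ne j$, the number $\alpha=\sqrt{rd_i}\,(P_{ij}(H)-P_{ij}(H'))$ is therefore a signed sum of at most $3K+1$ terms $s^{-1/2}$, with integers $s\le n$. Multiplying $\alpha$ by the product of these integers gives an algebraic integer of degree at most $2^{3K+1}$. All its conjugates have absolute value at most $(3K+1)n^{3K+1}$.

A nonzero algebraic integer has norm at least $1$ in absolute value. So either $\alpha=0$ or $|\alpha|\ge n^{-C_1}$, where $C_1$ depends only on $K$. For large enough $C_0$, this forces $\alpha=0$. The diagonal entries then agree by (4), and Theorem 1 gives $H'=H$.

**Part 2.** We have $\operatorname{Ent}(Z)\le n^{2+o(1)}=o(m)$. Apply Lemma 4 with $\xi=r-1-\delta$, $\varepsilon=\xi/2$, and $\mathcal K$ the family of all $r$-sets. $\square$

### A.9 Proof for Proposition 5

We use analytic genericity, as in Amir et al. [2023]. Take $W=I$ and $a=[0;w]$, where $w\in\mathbb R^n$ has positive entries. All attention scores are positive, so the leaky ReLU acts as the identity and

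$$\tilde x_i=\nabla_w\log F_i(w),\qquad F_i(w)=\sum_{e\in\tilde E_i}\exp(w^Th_e).$$

Let $H\ne H'$, and choose $i$ in a hyperedge that belongs to just one of them. Different sets $e$ have different vectors $h_e=\mathbf 1_e/|e|$, so the corresponding exponentials are linearly independent. Hence $F_i/F'_i$ is not constant.

The difference of the two outputs at $i$ is therefore a nonzero real-analytic function of $w$, and it vanishes only on a null set. There are finitely many pairs of hypergraphs, so almost every positive $w$ separates all of them. $\square$
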